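\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Initialize:}}

\begin{document}
\title{Inexact Block Coordinate Descent Removes Outlying Eigenvalues\\ in Composite Convex Optimization}
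\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a positive definite linear system, block coordinate descent with well sampled blocks converges as if the largest eigenvalues were absent. We prove that this remains possible for composite convex problems $\min f(x)+\sum_{i=1}^n\psi_i(x_i)$, such as the Lasso, nonnegative least squares and support vector machines. The function $f$ may be arbitrarily steep, nonsmooth or constrained in $k$ unknown directions. Let $T$ be its total curvature in the other directions, and let the $\psi_i$ be $\mu$-strongly convex. With blocks of size $k^2\log^2 n\lesssim\tau\le n^{2/3}$, our method needs $\tO((n+T/\mu)/\tau)$ iterations, and its accelerated variant needs $\tO((n+\sqrt{nT/\mu})/\tau)$. Each block is solved only to constant relative accuracy. The method computes no eigenvectors. It learns its sampling distribution from the dual certificates of the inexact solves. We also show that with any distribution chosen from the matrix alone, nonnegative least squares can require $\frac12(n/2\tau)^{k+1}$ iterations.
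\end{abstract}

\noindent\textbf{Keywords} Inexact methods $\cdot$ Block coordinate descent $\cdot$ Sketch and project $\cdot$ Composite optimization $\cdot$ Adaptive sampling $\cdot$ Iteration complexity

\noindent\textbf{Mathematical Subject Classifications} 68W20 $\cdot$ 65Y20 $\cdot$ 90C06 $\cdot$ 90C20 $\cdot$ 90C25

\section{Introduction}
Large blocks make the sub-problems of a randomized iterative method expensive. For linear systems, two facts justify the expense. First, Loizou and Richt\'arik \cite{LR} showed that it is enough to solve each sub-problem to constant relative accuracy. Second, later work showed that large blocks remove the largest eigenvalues from the convergence rate \cite{RK,MDK,DY}.

The conclusion of \cite{LR} proposes extending inexact block methods to convex problems and to accelerated schemes. The main obstacle to a useful extension is the second fact. Its proofs compute the expectation of a random projection matrix, and a block step stops being a linear projection once a bound constraint or an $\ell_1$ penalty is present. In this paper we establish both facts for composite convex problems, with and without acceleration.

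\subsection{The Setting}
\paragraph{Linear systems:}
Let $\mA\succ0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n=\mu$, and write $T_k:=\sum_{i>k}\lambda_i$. Randomized coordinate descent halves the error in $\mA x=b$ after $O(T_0/\mu)$ coordinate updates. Block coordinate descent, a special case of sketch and project \cite{GR}, needs only $O(n+T_k/\mu)$ coordinate updates if blocks of size $O(k)$ are drawn from a determinantal distribution \cite{MDK}. Solving the blocks with relative squared error $\theta$ multiplies this count by at most $1/(1-\theta)$ \cite{LR}.

\paragraph{Composite problem:}
We study
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}F(x):=f(x)+\psi(x),\qquad \psi(x):=\sum_{i=1}^n\psi_i(x_i).
\end{equation}
Here $f$ is closed and convex, and each $\psi_i$ is closed and $\mu$-strongly convex with $\mu>0$. All of these functions may take the value $+\infty$, and a point of $\dom F$ is given. The minimizer is $x_*$, and $F_*:=F(x_*)$. The case $\mu=0$ is covered in Remark~\ref{rem:weak}.

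The following condition plays the role of ``all but $k$ eigenvalues sum to at most $T$''.

\begin{assumption}\label{as:curv}
There are a subspace $\cU\subseteq\R^n$ of dimension at most $k$, a matrix $\mR\succeq0$ and a number $T>0$ with $\tr\mR\le T$, such that for each $x\in\dom f$ some vector $\gamma(x)$ satisfies
\[
f(x+h)\le f(x)+\langle\gamma(x),h\rangle+\tfrac12h^\top\mR h\qquad\text{for all }h\perp\cU.
\]
\end{assumption}

Nothing is assumed about other directions $h$. Our basic method is not given $\cU$, $\mR$ or $T$.

\subsection{Contributions}
Our main result is an inexact block method that solves \eqref{eq:problem} with $\tO(n+T/\mu)$ coordinate updates. To our knowledge it is the first bound for block coordinate descent on composite problems that does not depend on the outlying eigenvalues. Table~\ref{tab} compares it with earlier bounds.

Section~\ref{sec:method} presents the method. An iteration solves a problem in at most $\tau+1$ variables inexactly, and then updates the sampling probabilities with one sort.

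Section~\ref{sec:conv} gives the linear rate (Theorem~\ref{thm:main}). Inexactness costs the same factor $1/(1-\theta)$ as it does for linear systems.

Section~\ref{sec:acc} gives the accelerated rate (Theorem~\ref{thm:acc}). It follows that dense Lasso and box-constrained quadratic problems with $k\le n^{1/4}$ outliers can be solved in $\tO(n^2\sqrt{1+T_k/(n\mu)})$ operations. This equals the bound known for accelerated block methods on unconstrained linear systems \cite{DNRY}.

Section~\ref{sec:lower} shows that no fixed sampling distribution has these properties (Theorem~\ref{thm:lower}). This includes volume sampling and leverage score sampling.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|c|c|}
\hline
Problem & Sampling & Coordinate updates & With acceleration\\
\hline\hline
Linear system \cite{MDK,DNRY} & fixed & $n+T_k/\mu$ & $n+\sqrt{nT_k/\mu}$\\
\hline
Composite \cite{RT,TRG,SDNA,FR,LLX} & fixed & unbounded as $\lambda_1\to\infty$ & unbounded as $\lambda_1\to\infty$\\
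\hline
Composite, Theorems \ref{thm:main}, \ref{thm:acc} & learned & $n+T_k/\mu$ & $n+\sqrt{nT_k/\mu}$\\
\hline
\end{tabular}
\caption{Upper bounds on the number of iterations times the block size, without logarithmic factors, when the smoothness matrix has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. The first row uses blocks of size $\tO(k)$ and the last row uses blocks of size $\tO(k^2)$.}
\label{tab}
\end{table}

\subsection{Notation}
Subscripts denote coordinates and superscripts denote iterations. The Euclidean norm is $\|\cdot\|$, the coordinate vectors are $e_i$, and $a_+:=\max\{a,0\}$. For a distribution $\pi$ on $[n]:=\{1,\dots,n\}$ we write $\pi(B):=\sum_{i\in B}\pi_i$. Throughout,
\[
\ell:=\lceil\ln(2en)\rceil,\qquad\bar\kappa:=1+\frac{T}{n\mu}.
\]
Unless we say otherwise, $\tO$ hides only powers of the logarithms of $n$, $\bar\kappa$ and the inverse accuracy.

\section{Inexact Update Rule}\label{sec:method}
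\subsection{The Sub-problem and Its Certificate}
The method works in epochs. An epoch starts from an \emph{anchor} $z\in\dom F$ and measures all changes of $\psi$ from there. Define
\[
\phi_i(u):=\psi_i(z_i+u)-\psi_i(z_i),\qquad
\delta_i(a):=\sup_{u\in\R}\{-au-\phi_i(u)\}\ \ge0.
\]
The \emph{gap} $\delta_i(a)$ is the most that coordinate $i$ can gain if $f$ has slope $a$ along it.

The state consists of a point $x$, a number $Q$ and a distribution $\pi$ on $[n]$. The number $Q$ is the amount charged so far for the change in $\psi$. The \emph{value} of the state is $V:=f(x)+Q$.

An iteration draws $\tau$ indices independently from $\pi$. Let $\hat\pi$ be their empirical distribution, $S$ its support, and $\xi_i:=\hat\pi_i/\pi_i$. Given a stepsize $\eta>0$, define for $t\in[0,1]$ and $u\in\R^S$
\[
x(t,u):=z+t(x-z)+\eta\sum_{i\in S}\xi_iu_ie_i,\qquad
Q(t,u):=tQ+\eta\sum_{i\in S}\xi_i\phi_i(u_i).
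\]
The sub-problem is
\begin{equation}\label{eq:sub}
\min_{t\in[0,1],\;u\in\R^S}V(t,u):=f(x(t,u))+Q(t,u).
\end{equation}
This is a block step with one extra direction, $x-z$. Note that $V(1,0)=V$. The weights $\eta\xi_i$ ration the room that each coordinate has. For example, under the constraint $x_i\ge0$, the variable $u_i$ can lower $x_i$ by at most $\eta\xi_iz_i$.

For a dual vector $g\in\R^n$, let $D(x,g):=f(x)+f^*(g)-\langle g,x\rangle\ge0$, where $f^*$ is the conjugate of $f$. Put
\begin{equation}\label{eq:E}
\omega(g):=\langle g,x-z\rangle+Q,\qquad
E(g):=D(x,g)+\omega(g)_++\eta\sum_{i\in S}\xi_i\delta_i(g_i).
\end{equation}
All three terms of $E(g)$ are nonnegative. Their sum bounds the decrease that \eqref{eq:sub} can deliver.

\begin{lem}\label{lem:cert}
If $g\in\dom f^*$ and $V(t,u)<\infty$, then $V-V(t,u)\le E(g)-D(x(t,u),g)$.
\end{lem}
\begin{proof}
By the definition of $D$,
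\begin{equation}\label{eq:expand}
V(t,u)=D(x(t,u),g)-f^*(g)+\langle g,z\rangle+t\,\omega(g)+\eta\sum_{i\in S}\xi_i\big(g_iu_i+\phi_i(u_i)\big).
\end{equation}
Subtract this from the same identity at $(1,0)$. Then use $(1-t)\omega\le\omega_+$ and the definition of $\delta_i$.
\end{proof}

\subsection{The Reweighted Method}
Algorithm~\ref{alg} describes one epoch. The output of an epoch is the anchor of the next one.

\begin{algorithm}[H]
\caption{One epoch of reweighted inexact block coordinate descent}\label{alg}
\begin{algorithmic}[1]
\Require anchor $z\in\dom F$, block size $\tau$, epoch length $N$.
\Ensure $x^0=z$, $Q^0=0$, $\pi^0$ uniform, $\eta=\tau/(8n\ell)$, $\beta=1/\sqrt\tau$.
\For{$j=0,1,\dots,N-1$}
\State Draw $\tau$ indices independently from $\pi^j$ and form $\xi^j$.
\State Solve \eqref{eq:sub} inexactly, obtaining $(t,u)$ and a dual vector $g^j$.
\State Set $x^{j+1}=x(t,u)$ and $Q^{j+1}=Q(t,u)$.
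\State Sort all coordinates by decreasing $\delta_i(g^j_i)/\pi^j_i$, breaking ties arbitrarily.
\State Let $s^j_i$ be the total $\pi^j$-mass of $i$ and the coordinates before it.
\State With $H^j=\sum_i\pi^j_i/s^j_i$, set
$\displaystyle\pi_i^{j+1}=\frac{\pi_i^j\,(1+\beta/s_i^j)+\beta H^j/n}{1+2\beta H^j}$.
\EndFor
\State Return $z^+=x^N$ if $\eta\sum_j\xi_i^j\le1$ for all $i$. Otherwise return $z^+=z$.
\end{algorithmic}
\end{algorithm}

Step 7 shifts probability towards the coordinates whose gaps are largest relative to their current probability. Only the order of these ratios is used, so very large gaps cannot destabilize the update.

\subsection{General Framework and Special Cases}
\begin{itemize}
\item \emph{Quadratic objectives.} If $f(x)=\frac12x^\top\mA x-b^\top x$ with $\mA\succeq0$, take for $\cU$ the span of the top $k$ eigenvectors. Then Assumption~\ref{as:curv} holds with $\tr\mR=T_k$.
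\item \emph{Nonquadratic losses.} The same choice works for any convex $f$ with $\nabla^2f\preceq\mA$, such as the logistic loss. No lower bound on the Hessian along $\cU$ is needed.
\item \emph{Coupling constraints.} Let $\mC$ have $k'$ rows and let $\Phi$ be any closed convex function. Adding $\Phi(\mC x)$ to $f$ increases $k$ by at most $k'$ and leaves $T$ unchanged. This covers $k'$ linear equations or inequalities, such as the equality constraint in the dual of a support vector machine.
\item \emph{Strongly convex $f$.} The term $\frac\mu2\|x\|^2$ can be moved from $f$ to $\psi$ without changing $\cU$ or $\mR$.
\end{itemize}

\subsection{Other Related Work}
Rates governed by the tail of the spectrum were obtained for smooth unconstrained problems in \cite{RK,MDK}. They were developed into fast linear solvers in \cite{DY,DLNR,DNRY,LokR}, and \cite{DS} gives nearly optimal running times for dense linear systems with outliers. These results do not cover nonsmooth separable terms.

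For composite problems, randomized block methods are analyzed in \cite{RT}, with inexact steps in \cite{TRG}, and with acceleration in \cite{FR,LLX}. The closest method is the proximal variant of SDNA \cite{SDNA}, which uses all the curvature of a random block. Its rate in the proximal case is expressed through the expected sampled submatrix. Each of these bounds can be made arbitrarily bad by increasing $\lambda_1$ alone. Sampling single coordinates according to dual residuals or gaps is studied in \cite{CQR,PCJ}.

For explicit linear coupling constraints, random blocks are studied in \cite{NP}. The methods of \cite{TY,LS} choose each block by solving an auxiliary program in all $n$ variables. For least squares objectives, one can also compute a low-rank preconditioner and take proximal steps in its metric \cite{MJ}. Each such step is a nonseparable problem in $n$ variables.

Our construction borrows several ideas.
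\begin{itemize}
\item Raising the weights of violated constraints is the idea behind Clarkson's algorithm for linear programs of small dimension \cite{Cl}. Mixing in the uniform distribution, in order to follow a changing target, comes from \cite{HW}.
\item Carrying an upper bound $Q$ in place of $\psi$ appears in the analyses of \cite{FR,LLX}. Searching along $x-z$ is familiar from subspace optimization \cite{NZ}.
\item Lemma~\ref{lem:lewis} is a regularized form of $\ell_1$ Lewis weights \cite{CP}. The net in Lemma~\ref{lem:sample} is built by a mistake-bound argument, as in \cite{Zh}.
\end{itemize}
The new difficulty is to combine reweighting with descent. Clarkson's argument spends about $k\log n$ rounds to find one good block. Repeating it after each move would lose a factor $k$ in the rate. The sub-problem \eqref{eq:sub} is designed so that this cost is paid once per epoch, although the iterate keeps moving and $f$ may be curved in all $n$ directions.

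\section{Convergence Results}\label{sec:conv}
\subsection{Assumption on the Inexactness}
Write $V^j:=f(x^j)+Q^j$. Let $E^j$ be the quantity $E(g^j)$ of iteration $j$.

\begin{assumption}\label{as:inexact}
There is $\theta\in[0,1)$ such that in every iteration $V^j-V^{j+1}\ge(1-\theta)E^j$.
\end{assumption}

In words, the inner solver must obtain a fixed fraction of the decrease that its own certificate leaves possible. It may be any solver that does not see future samples. Suppose that $f$ is finite and \eqref{eq:sub} is solved exactly. Then the subgradient $g^j\in\partial f(x^{j+1})$ from the optimality conditions gives equality in Lemma~\ref{lem:cert}, and so $\theta=0$.

\subsection{Linear Convergence}
We require
\begin{equation}\label{eq:param}
600(k+1)\ell\le\sqrt\tau\le n^{1/3},\qquad
\sqrt\tau\le N\le\frac{2n\ell}{\tau},\qquad N\text{ is a multiple of }16\ell.
\end{equation}
Whenever $\tau$ is admissible, so is $N=16\ell\lfloor n/(8\tau)\rfloor$. We have not optimized constants or powers of $\ell$.

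\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:curv} and \ref{as:inexact} and conditions \eqref{eq:param} hold. For an absolute constant $c>0$, put
\[
\rho:=\frac{c\,(1-\theta)\,\tau}{\ell^5\,(n+T/\mu)}.
\]
The output of Algorithm~\ref{alg} always satisfies $F(z^+)\le F(z)$. With probability at least $1-1/n$,
\begin{equation}\label{eq:epoch}
F(z^+)-F_*\le(1-2N\rho)\,(F(z)-F_*).
\end{equation}
Consequently, the point $\hat z$ reached from $z$ after $K/N$ epochs, that is, after $K$ iterations, satisfies
\[
\Exp[F(\hat z)-F_*]\le(1-\rho)^K(F(z)-F_*).
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The idea of the proof is as follows. If an iteration makes little progress, its certificate shows that the sampled coordinates have small gaps. Assumption~\ref{as:curv} limits the number of essentially different certificates, so most unsampled coordinates have small gaps too. The remaining error must then sit on a few coordinates, and Step 7 raises their probabilities. We show that in a run of such iterations, the raised coordinates carry constant mass under a weight vector that is fixed for the whole epoch. Probabilities cannot exceed one, so fewer than half of the runs can be of this kind.

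The theorem also gives a selection rule for ordinary block minimization, with no weights and no extra direction in the step itself.

\begin{cor}
Take the smallest admissible $N$, and let $\bar S$ be the union of the blocks drawn in one epoch. Then $|\bar S|\le m:=N\tau\le2\tau^{3/2}$, and with probability at least $1-1/n$,
\[
\min_{\operatorname{supp}h\subseteq\bar S}F(z+h)-F_*\le\Big(1-\frac{2c\,(1-\theta)\,m}{\ell^5(n+T/\mu)}\Big)(F(z)-F_*).
\]
\end{cor}
\begin{proof}
We have $N\le\sqrt\tau+16\ell\le2\sqrt\tau$, and $z^+-z$ is supported on $\bar S$. Apply \eqref{eq:epoch}.
\end{proof}

\begin{rem}\label{rem:tol}
The inner solver may also stop as soon as $E^j\le\varepsilon_0$ and $V^{j+1}\le V^j$. The proof needs the inequality of Assumption~\ref{as:inexact} only when $E^j>\rho\,(F(z)-F_*)$. Hence \eqref{eq:epoch} continues to hold until $F(z)-F_*\le\varepsilon_0/\rho$. For $\theta>0$, it is therefore enough to solve \eqref{eq:sub} to a duality gap of $\theta\varepsilon_0$, without increasing the value.
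\end{rem}

\section{Acceleration and Arithmetic Cost}\label{sec:acc}
\subsection{The Accelerated Method}
Adding a multiple of $\|x-y\|^2$ to $\psi$ preserves the form of \eqref{eq:problem}. We can therefore use Algorithm~\ref{alg} inside the accelerated proximal point scheme of \cite{LMH}. This variant needs to know $T$ and $\mu$.

Put $z^{-1}=z^0\in\dom F$. For $r=1,2,\dots$, define
\begin{equation}\label{eq:acc}
y^r:=z^{r-1}+\frac{\sqrt{\bar\kappa}-1}{\sqrt{\bar\kappa}+1}\,(z^{r-1}-z^{r-2}),\qquad
F^r(x):=F(x)+\frac{T}{2n}\|x-y^r\|^2.
\end{equation}
Obtain $z^r$ by running Algorithm~\ref{alg} on $F^r$ from $z^{r-1}$, for a total of $K_1$ iterations.

\begin{thm}\label{thm:acc}
Under the hypotheses of Theorem~\ref{thm:main}, let $\varepsilon\in(0,1)$ and $K_2:=\lceil2\sqrt{\bar\kappa}\ln(32\bar\kappa/\varepsilon)\rceil$. For a suitable $K_1=O\big(\frac{n\ell^5}{(1-\theta)\tau}\ln(n\bar\kappa K_2)\big)$, with probability at least $1-1/n$,
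\[
F(z^{K_2})-F_*\le\varepsilon\,(F(z^0)-F_*).
\]
The total number of iterations is
\[
K_1K_2=\tO\bigg(\frac{n+\sqrt{nT/\mu}}{(1-\theta)\,\tau}\bigg).
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:acc}.
\end{proof}

\begin{rem}\label{rem:weak}
Suppose the $\psi_i$ are only convex and some minimizer lies within distance $d$ of $z^0$. Add $\frac{\varepsilon}{2d^2}\|x-z^0\|^2$ to $\psi$. Theorem~\ref{thm:acc} then gives absolute error $\varepsilon$ after $\tO\big((n+d\sqrt{nT/\varepsilon})/((1-\theta)\tau)\big)$ iterations. Here the logarithms also involve the initial error.
\end{rem}

\subsection{Quadratic Objectives}
Let $f(x)=\frac12x^\top\mA x-b^\top x$ with $\mA$ stored explicitly. Assume that each $\delta_i$ can be evaluated in $O(1)$ operations, also for the problems $F^r$. The inner solver returns its certificate in the form $g=\nabla f(\hat x)$, where $\hat x-z$ lies in the span of $x-z$ and the $e_i$, $i\in S$. This is the form of the optimal certificate.

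\begin{cor}\label{cor:cost}
If each sub-problem is solved with $\theta=1/2$ in $\mathcal T$ operations, then the accelerated method uses $\tO\big((n^2+n\mathcal T/\tau)\sqrt{\bar\kappa}\big)$ operations.
\end{cor}
\begin{proof}
Maintain $\mA z$ and $\mA x$. Forming \eqref{eq:sub}, updating $\mA x$ and computing $g$ involve only these two vectors and at most $\tau$ columns of $\mA$. They cost $O(\tau n)$ operations. Sampling and sorting cost $O(n\ell)=O(\tau n)$. Multiply by the iteration count of Theorem~\ref{thm:acc}.
\end{proof}

For the Lasso and for box constraints, \eqref{eq:sub} is a convex quadratic program of size $O(\tau)$. By Remark~\ref{rem:tol}, a primal-dual interior point method \cite{MA} gives $\mathcal T=\tO(\tau^3)$, where $\tO$ now also hides logarithms of the magnitudes of the data. With the smallest admissible $\tau$, the total cost is
\[
\tO\big((n^2+nk^4)\sqrt{\bar\kappa}\big).
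\]

For example, let the Hessian have $k\le n^{1/4}$ polynomially large eigenvalues, followed by $\lambda_i=n/i$ for $i>k$. Then $\mu=1$ and $\bar\kappa=O(\log n)$, so the cost is nearly linear in the size of the input. In comparison, proximal gradient steps with an exact rank-$r$ spectral preconditioner still face a condition number of at least $n/(r+1)$.

\section{Fixed Distributions Do Not Suffice}\label{sec:lower}
For linear systems, one distribution computed from $\mA$ serves all right-hand sides. Nonnegativity constraints destroy this property. The obstruction is the one familiar from coupling constraints \cite{NP,TY}: progress may require $k+1$ particular coordinates to move together.

Let $\mathcal D$ be a distribution on subsets of $[n]$. A \emph{descent method driven by $\mathcal D$} draws an independent block from $\mathcal D$ in each iteration. Its new iterate is a convex combination of earlier iterates plus a vector supported on that block, and it satisfies $F(x^j)\le F(x^0)$. Exact and monotone inexact block minimization are examples.

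\begin{thm}\label{thm:lower}
Let $n$ be even, $1\le k<\tau\le n/2$, and $K:=\frac12(n/2\tau)^{k+1}$. There is a matrix $\mA\succeq\mI$ with $\lambda_{k+1}=\dots=\lambda_n=1$ and the following property. For every distribution $\mathcal D$ on sets of size at most $\tau$, there is a vector $b$ such that on the problem
\[
\min_{x\ge0}F(x)=\tfrac12x^\top\mA x-b^\top x,\qquad x^0=0,
\]
every descent method driven by $\mathcal D$ satisfies, with probability at least $1/2$,
\[
F(x^j)-F_*\ge\tfrac14(F(x^0)-F_*)\qquad\text{for all }j\le K.
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

On the same instances, for $\tau$ as in \eqref{eq:param}, Theorem~\ref{thm:main} gives $\tO(n/\tau)$ iterations.

\section{Conclusion}
Large inexact block steps remove outlying curvature for composite convex problems, as they do for linear systems. The sampling distribution has to adapt to the instance, and the certificates of the inexact solves contain enough information to adapt it.

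Three limitations remain. Our blocks have size $\tO(k^2)$, as in Clarkson's algorithm, and we do not know whether $\tO(k)$ is enough with an equally cheap selection rule. Each iteration reads all $n$ entries of $g^j$. This adds nothing to the order of the cost in Corollary~\ref{cor:cost}, but it can dominate when $f$ is given through a data matrix. Finally, the constants in our analysis are large, and we have not tested the method numerically.

\appendix
\section{Technical Preliminaries}
The first lemma is the only place where the inequality of Assumption~\ref{as:curv} is used.

\begin{lem}\label{lem:struct}
If $D(x,g)\le\Gamma$, then $g=\gamma(x)+v+\mR^{1/2}y$ for some $v\in\cU$ and some $y$ with $\|y\|\le\sqrt{2\Gamma}$.
\end{lem}
\begin{proof}
For $h\perp\cU$,
\[
f(x)+\langle g,h\rangle-\Gamma\le f(x+h)\le f(x)+\langle\gamma(x),h\rangle+\tfrac12\|\mR^{1/2}h\|^2.
\]
Optimizing over multiples of $h$ gives $|\langle g-\gamma(x),h\rangle|\le\sqrt{2\Gamma}\,\|\mR^{1/2}h\|$. Thus $\mR^{1/2}h\mapsto\langle g-\gamma(x),h\rangle$ is a well defined linear functional on $\mR^{1/2}\cU^\perp$, of norm at most $\sqrt{2\Gamma}$. Let $y$ represent it. Then $g-\gamma(x)-\mR^{1/2}y$ is orthogonal to $\cU^\perp$.
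\end{proof}

\begin{lem}\label{lem:lip}
Each $\delta_i$ is finite and convex, and $\sqrt{\delta_i}$ is Lipschitz with constant $1/\sqrt{2\mu}$.
\end{lem}
\begin{proof}
We have $\delta_i(a)=\phi_i^*(-a)$, and $\phi_i$ is $\mu$-strongly convex. Hence $\delta_i$ is finite and convex, and $\delta_i'$ is $1/\mu$-Lipschitz. It follows that $0\le\delta_i(a-\mu\delta_i'(a))\le\delta_i(a)-\frac\mu2\delta_i'(a)^2$. Therefore
\[
\delta_i(a+a')\le\delta_i(a)+\delta_i'(a)a'+\frac{a'^2}{2\mu}\le\Big(\sqrt{\delta_i(a)}+\frac{|a'|}{\sqrt{2\mu}}\Big)^2.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:lewis}
Let $\mathcal V\subseteq\R^n$ be a subspace of dimension $d\le k$, and let $\mG\in\R^{n\times n}$ have rows $G_i$. There is a positive vector $w$ with $\|w\|_1\le k+1+2\sum_i\|G_i\|$ such that every $\zeta=v+\mG y$ with $v\in\mathcal V$ satisfies
\[
|\zeta_i|\le w_i\,(\|\zeta\|_1+\|y\|)\qquad\text{for all }i.
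\]
\end{lem}
\begin{proof}
Let the columns of $\mathbf V\in\R^{n\times d}$ be a basis of $\mathcal V$, and let $a_i^\top$ be the rows of $[\mathbf V\;\;\mG]$. Put
\[
\mathbf\Omega:=\diag(0_{d\times d},\mI_n),\qquad \mM(w):=\mathbf\Omega+\sum_i\frac{a_ia_i^\top}{w_i}\succ0.
\]
Minimize $\ln\det\mM(w)+\sum_iw_i$ subject to $w_i\ge\|G_i\|+1/n$ for all $i$. A minimizer exists, because $\mM(w)\succeq\mM(\mathbf1)/\max\{1,\|w\|_\infty\}$ makes the objective coercive. Fix a minimizer $w$ and write $\mM=\mM(w)$.

The optimality conditions say that $a_i^\top\mM^{-1}a_i\le w_i^2$, with equality unless $w_i=\|G_i\|+1/n$. Hence
\[
\|w\|_1\le1+\sum_i\|G_i\|+\sum_i\frac{a_i^\top\mM^{-1}a_i}{w_i}
=1+\sum_i\|G_i\|+\tr\big(\mM^{-1}(\mM-\mathbf\Omega)\big).
\]
Let $\mathbf\Sigma$ be the Schur complement of the leading $d\times d$ block in $\mM-\mathbf\Omega$. Then $\mathbf\Sigma\succeq0$ and $\tr\mathbf\Sigma\le\sum_i\|G_i\|^2/w_i\le\sum_i\|G_i\|$. The trailing block of $\mM^{-1}$ is $(\mI+\mathbf\Sigma)^{-1}$. So the last trace equals $d+n-\tr(\mI+\mathbf\Sigma)^{-1}\le d+\tr\mathbf\Sigma$. This proves the bound on $\|w\|_1$.

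Now write $v=\mathbf V\alpha$, $p=(\alpha,y)$ and $\nu=(p^\top\mM p)^{1/2}$. By the Cauchy--Schwarz inequality, $|\zeta_i|=|a_i^\top p|\le w_i\nu$. Also $\|y\|\le\nu$. Therefore
\[
\nu^2=\sum_i\zeta_i^2/w_i+\|y\|^2\le\nu\,(\|\zeta\|_1+\|y\|),
\]
and the claim follows.
\end{proof}

\section{Proofs of Main Results}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Fix the anchor $z$ and let $\Delta:=F(z)-F_*$. Lemma~\ref{lem:budget} below settles the case $\Delta=0$, so elsewhere we take $\Delta>0$. With $c_1:=10^{-10}$ and $c:=c_1/64$, define
\[
\Gamma:=\frac{c_1\tau\Delta}{\ell^4(n+T/\mu)},\qquad
\Theta:=\frac{\Delta}{4\ell},\qquad
\Lambda:=150\,\ell\,T,\qquad
L:=16\ell.
\]
Direct substitution gives
\begin{equation}\label{eq:consts}
\rho\Delta\le\Gamma\le\frac\Delta4,\qquad
\frac\Gamma\eta\le\frac\Theta{72},\qquad
\frac{\Gamma\Lambda}{\mu\Theta}\le\frac{\tau}{1152\,\ell},\qquad
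\frac{\Gamma T}{\mu\Delta}\le\frac{c_1\tau}{\ell^4}.
\end{equation}
We call iteration $j$ \emph{idle} if $E^j\le\Gamma$. The values $V^j$ never increase, and an iteration that is not idle lowers the value by at least $(1-\theta)\Gamma$. These are the only consequences of Assumption~\ref{as:inexact} that we use.

\paragraph{Step 1: no probability is raised too often.}
Define $\chi_i^j:=\min\{1,\beta/s_i^j\}$. It measures how much iteration $j$ raises the probability of coordinate $i$.

\begin{lem}\label{lem:boost}
Always $\pi_i^j\ge1/(2n)$ and $H^j\le\ell$. For every $i$ and every set $I$ of consecutive iterations,
\[
\sum_{j\in I}\chi_i^j\le2\ell\,(1+2\beta|I|).
\]
\end{lem}
\begin{proof}
The update of $\pi$ preserves total mass one. If $\pi_i^j\ge\frac1{2n}$, then
\[
\pi_i^{j+1}\ge\frac{\frac1{2n}+\beta H^j/n}{1+2\beta H^j}=\frac1{2n}.
\]
Let $s_{(1)}<\dots<s_{(n)}=1$ be the numbers $s_i^j$ in increasing order. Then
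\[
H^j=1+\sum_{r\ge2}\Big(1-\frac{s_{(r-1)}}{s_{(r)}}\Big)\le1+\ln\frac1{s_{(1)}}\le\ell.
\]
It follows that $\ln(\pi_i^{j+1}/\pi_i^j)\ge\ln(1+\chi_i^j)-2\beta\ell\ge\chi_i^j/2-2\beta\ell$. The sum of the left side over $j\in I$ is at most $\ln(2n)\le\ell$.
\end{proof}

\paragraph{Step 2: the value bounds the objective.}

\begin{lem}\label{lem:budget}
The test in the last line of Algorithm~\ref{alg} is passed with probability at least $1-1/(2n)$. If it is passed, then $F(z)-F(z^+)\ge V^0-V^N\ge0$.
\end{lem}
\begin{proof}
Fix $i$. Each of the $N\tau$ draws adds a random amount $X$ to $\eta\sum_j\xi_i^j$. We have $0\le X\le2n\eta/\tau=1/(4\ell)$, and the conditional mean of $X$ given the past is $\eta/\tau$. Since $e^a\le1+2a$ on $[0,1]$, the conditional mean of $e^{4\ell X}$ is at most $e^{8\ell\eta/\tau}$. By \eqref{eq:param}, $N\eta\le1/4$. Markov's inequality shows that the sum exceeds one with probability at most $e^{8\ell N\eta-4\ell}\le e^{-2\ell}$. Take a union bound over $i$.

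Let $u^j$ be the vector $u$ chosen in iteration $j$, extended by zeros. Since every $t$ lies in $[0,1]$, there are coefficients $0\le\alpha_i^j\le\eta\xi_i^j$ with
\[
x_i^N-z_i=\sum_j\alpha_i^ju_i^j,\qquad Q^N=\sum_i\sum_j\alpha_i^j\phi_i(u_i^j).
\]
If the test is passed, then $\sum_j\alpha_i^j\le1$ for each $i$. Convexity and $\phi_i(0)=0$ give $\psi(x^N)-\psi(z)\le Q^N$. Since $V^0=f(z)$, the claim follows.
\end{proof}

\paragraph{Step 3: small gaps on the sample imply small gaps on most coordinates.}

\begin{lem}\label{lem:sample}
Condition on the state $(x,Q,\pi)$ at the start of an iteration, and let $J:=\{i:\mR_{ii}\le\Lambda\pi_i\}$. With probability at least $1-e^{-3\ell}$ over the sample, every $g$ with $E(g)\le\Gamma$ satisfies
\begin{equation}\label{eq:gen}
\pi\big(\{i\in J:\ \delta_i(g_i)/\pi_i\ge\Theta/s\}\big)<s/2\qquad\text{for all }s\in[\beta,1].
\end{equation}
\end{lem}
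\begin{proof}
Write $d_i(g):=\sqrt{\delta_i(g_i)/\pi_i}$. Fix $\sigma\in\{1,\frac12,\frac14,\dots\}$ with $\sigma>\beta/2$. There are at most $\ell$ such values. Define positive numbers $\alpha$, $\nu$ and $m$ by
\[
\alpha^2:=\frac\Theta{18\sigma},\qquad\nu^2:=\frac{2\mu\alpha^2}{\Lambda},\qquad m:=\frac{2\Gamma}{\nu^2}=\frac{18\sigma\Gamma\Lambda}{\mu\Theta}.
\]
By \eqref{eq:consts}, $\ell m\le\tau\sigma/64$. Since $\tau\sigma>\sqrt\tau/2\ge300(k+1)\ell$, also $\ell k\le\tau\sigma/64$.

\emph{A net.} For $i\in J$, the vector $a_i:=\mR^{1/2}e_i/\sqrt{\Lambda\pi_i}$ has norm at most one. Let $\mathcal N$ be the set of sums of at most $m$ vectors of the form $\pm\nu a_i$ with $i\in J$. Then $|\mathcal N|\le(2n+1)^m\le e^{\ell m}$.

Given $y$ with $\|y\|^2\le2\Gamma$, start from $\tilde y=0$. As long as $|\langle a_i,y-\tilde y\rangle|>\nu$ for some $i\in J$, add $\pm\nu a_i$ to $\tilde y$, with the sign of that inner product. Each addition lowers $\|y-\tilde y\|^2$ by more than $\nu^2$, so the process ends at some $\tilde y\in\mathcal N$. By Lemma~\ref{lem:lip}, replacing $y$ by $\tilde y$ in $g=\gamma(x)+v+\mR^{1/2}y$ changes each $d_i(g)$, $i\in J$, by at most $\nu\sqrt{\Lambda\pi_i}/\sqrt{2\mu\pi_i}=\alpha$.

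\emph{A union bound.} For $v\in\cU$ and $\tilde y\in\mathcal N$, let
\[
B(v,\tilde y):=\{i\in J:\ d_i(\gamma(x)+v+\mR^{1/2}\tilde y)\ge2\alpha\}.
\]
This family of sets does not depend on the sample. The strict sublevel sets of $\delta_i$ are intervals. So for fixed $\tilde y$, the set $B(v,\tilde y)$ is determined by the signs of at most $2n$ affine functions of $v$. By the standard count for hyperplane arrangements, these have at most $\sum_{r\le k}2^r\binom{2n}r\le(4n+1)^k\le e^{\ell k}$ sign patterns. The family therefore has at most $e^{\tau\sigma/32}$ members.

If $\pi(B)\ge\sigma/2$, the Chernoff bound shows that $\hat\pi(B)\le\sigma/4$ with probability at most $e^{-\tau\sigma/16}$. Hence, except with probability $e^{-\tau\sigma/32}\le e^{-9\ell}$, each member $B$ with $\pi(B)\ge\sigma/2$ has $\hat\pi(B)>\sigma/4$. Assume that this holds for all values of $\sigma$. The probability that it does not is at most $\ell e^{-9\ell}\le e^{-3\ell}$.

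\emph{Conclusion.} Suppose that $E(g)\le\Gamma$ and that \eqref{eq:gen} fails at $s$. Take $\sigma$ with $s/2<\sigma\le s$. Then $\Theta/s>9\alpha^2$, so $d_i(g)\ge3\alpha$ on a subset of $J$ of $\pi$-mass at least $\sigma/2$. Decompose $g$ by Lemma~\ref{lem:struct}, and let $B:=B(v,\tilde y)$. Then $B$ contains that subset, so $\hat\pi(B)>\sigma/4$. Moreover $d_i(g)\ge\alpha$ on $B$. Consequently
\[
\frac{E(g)}\eta\ge\sum_i\xi_i\delta_i(g_i)=\sum_i\hat\pi_i\,d_i(g)^2>\frac{\sigma\alpha^2}4=\frac\Theta{72}\ge\frac\Gamma\eta,
\]
which is a contradiction.
\end{proof}

Since $N\le n$, with probability at least $1-1/n$ the final test is passed and \eqref{eq:gen} holds for $g^j$ in every idle iteration. We work on this event from now on. We also assume that
\begin{equation}\label{eq:small}
V^0-V^N\le\Delta/4.
\end{equation}
Otherwise \eqref{eq:epoch} follows from Lemma~\ref{lem:budget}, because $2N\rho\le1/4$.

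\paragraph{Step 4: what an idle iteration raises.}
Let $h:=x_*-z$. Strong convexity gives $\|h\|^2\le2\Delta/\mu$. Define vectors $r^j$ by
\[
r_i^j:=-g_i^jh_i-\phi_i(h_i)\ \le\ \delta_i(g_i^j).
\]

\begin{lem}\label{lem:idle}
If iteration $j$ is idle, then $\|r^j\|_1\ge\Delta/2$, and at least one of the following holds:
\[
\text{\rm(a)}\quad\sum_i\mR_{ii}\,\chi_i^j\ge\frac{\Lambda\beta}2,\qquad\qquad
\text{\rm(b)}\quad\sum_i|r_i^j|\,\chi_i^j\ge\frac{\|r^j\|_1}2.
\]
\end{lem}
\begin{proof}
We drop the superscript $j$. Use first $-\langle g,x_*\rangle\ge-f(x_*)-f^*(g)$, and then \eqref{eq:expand} at $(1,0)$:
\begin{align*}
\sum_ir_i&\ge\psi(z)-F_*-f^*(g)+\langle g,z\rangle\\
&=\psi(z)-F_*+V-D(x,g)-\omega(g)\ \ge\ \Delta-(V^0-V)-E(g).
\end{align*}
By \eqref{eq:consts} and \eqref{eq:small}, $\sum_ir_i\ge\Delta/2$. This proves the first claim.

Suppose that some coordinate $i$ has $s_i>\beta$ and $\delta_i(g_i)/\pi_i\ge\Theta/s_i$. Let $P$ consist of $i$ and the coordinates before it in the sorted order. Then $\pi(P)=s_i$, and \eqref{eq:gen} gives $\pi(P\setminus J)>s_i/2$. Each $i'\in P\setminus J$ has $\mR_{i'i'}>\Lambda\pi_{i'}$ and $\chi_{i'}\ge\beta/s_i$. Summing over $P\setminus J$ gives (a).

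If there is no such coordinate, then
\[
\sum_{i:\,s_i>\beta}(r_i)_+\le\sum_{i:\,s_i>\beta}\delta_i(g_i)\le\Theta H\le\frac\Delta4.
\]
On the other hand, $\sum_i(r_i)_+=\frac12\|r\|_1+\frac12\sum_ir_i\ge\frac12\|r\|_1+\frac\Delta4$. Since $\chi_i=1$ whenever $s_i\le\beta$, we obtain (b).
\end{proof}

\paragraph{Step 5: one weight vector serves the whole epoch.}
Divide the epoch into $N/L$ \emph{windows} of $L$ consecutive iterations. Call a window idle if all its iterations are idle. Put $Y:=2L\sqrt{2\Gamma}$. Let $w$ be the vector given by Lemma~\ref{lem:lewis} for
\[
\mathcal V:=\diag(h)\,\cU,\qquad\mG:=\frac Y\Delta\diag(h)\,\mR^{1/2},
\]
and define $\bar w_i:=4w_i+\mR_{ii}/(\Lambda\beta)$. The vector $\bar w$ depends on the anchor but not on the iterates. By the Cauchy--Schwarz inequality and \eqref{eq:consts},
\[
\sum_i\|G_i\|\le\frac Y\Delta\|h\|\sqrt T\le4L\sqrt{\frac{\Gamma T}{\mu\Delta}}\le\frac{64\sqrt{c_1\tau}}\ell.
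\]
Therefore
\begin{equation}\label{eq:mass}
\|\bar w\|_1\le4(k+1)+\frac{512\sqrt{c_1\tau}}\ell+\frac{\sqrt\tau}{150\,\ell}\le\frac{\sqrt\tau}{50\,\ell},
\end{equation}
because each of the three terms is at most $\sqrt\tau/(150\ell)$.

\begin{lem}\label{lem:window}
Every idle window $W$ satisfies $\sum_{j\in W}\langle\bar w,\chi^j\rangle\ge L/4$.
\end{lem}
\begin{proof}
Let $j$ and $j+1$ belong to $W$. Lemma~\ref{lem:cert} and $V^{j+1}\le V^j$ give $D(x^{j+1},g^j)\le E^j\le\Gamma$. By \eqref{eq:E}, also $D(x^{j+1},g^{j+1})\le E^{j+1}\le\Gamma$. Apply Lemma~\ref{lem:struct} to both vectors at $x^{j+1}$, subtract, and sum over consecutive iterations. This shows that for all $j,j'\in W$,
\[
g^j-g^{j'}=v+\mR^{1/2}y\qquad\text{with }v\in\cU,\ \|y\|\le Y.
\]
Multiplying by $-\diag(h)$, we obtain $r^j-r^{j'}=v'+\mG y'$ with $v'\in\mathcal V$ and $\|y'\|\le\Delta$.

Choose $j'\in W$ to minimize $\|r^{j'}\|_1$, and define a probability vector by $p_i:=|r_i^{j'}|/\|r^{j'}\|_1$. For $j\in W$, Lemma~\ref{lem:lewis} and $\|r^j\|_1\ge\Delta/2$ give
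\[
|r_i^j|\le|r_i^{j'}|+w_i\,(2\|r^j\|_1+\Delta)\le(p_i+4w_i)\,\|r^j\|_1.
\]
In either case of Lemma~\ref{lem:idle} it follows that $\langle p+\bar w,\chi^j\rangle\ge1/2$.

The vector $p$ depends on the window, but it has mass one. By Lemma~\ref{lem:boost} and $\beta\ell\le1/600$,
\[
\sum_{j\in W}\langle p,\chi^j\rangle\le2\ell+4\beta\ell L\le\frac L8+\frac L{150}\le\frac L4.
\]
Subtracting this from $L/2$ completes the proof.
\end{proof}

\paragraph{Step 6: counting idle windows.}
Apply Lemma~\ref{lem:boost} to the whole epoch. Using $\beta N\ge1$ and \eqref{eq:mass},
\[
\sum_{j=0}^{N-1}\langle\bar w,\chi^j\rangle\le6\beta\ell N\,\|\bar w\|_1\le0.12\,N.
\]
By Lemma~\ref{lem:window}, at most $0.48\,N/L$ windows are idle. So at least $N/(2L)$ windows contain an iteration that is not idle. With Lemma~\ref{lem:budget} we conclude that
\[
F(z)-F(z^+)\ge V^0-V^N\ge\frac{N}{2L}(1-\theta)\Gamma=2N\rho\Delta.
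\]
This is \eqref{eq:epoch}. Since $F(z^+)\le F(z)$ always holds, we get $\Exp[F(z^+)-F_*]\le(1-N\rho)\Delta\le(1-\rho)^N\Delta$. Conditioning on successive anchors gives the last claim of the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:acc}}\label{app:acc}
Put $\Delta_r:=F(z^r)-F_*$ and $q:=1-1/(2\sqrt{\bar\kappa})$. We use \cite[Theorem~3.1]{LMH}, with smooth part zero, proximal parameter $T/n$ and decay parameter $1/(2\sqrt{\bar\kappa})$. For a $\mu$-strongly convex $F$ and the scheme \eqref{eq:acc}, it states the following. If
\begin{equation}\label{eq:inner}
F^r(z^r)-\min F^r\le\tfrac29\,q^r\Delta_0
\end{equation}
for $r=1,\dots,r_0$, then $\Delta_r\le32\bar\kappa\,q^{r+1}\Delta_0$ for all $r\le r_0$. For $r=K_2$ this bound is at most $\varepsilon\Delta_0$.

Suppose that \eqref{eq:inner} holds in all steps before step $r$. Since $\min F^r\ge F_*$ and $F$ is $\mu$-strongly convex,
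\begin{align*}
F^r(z^{r-1})-\min F^r&\le\Delta_{r-1}+\frac T{2n}\|z^{r-1}-z^{r-2}\|^2\\
&\le2\bar\kappa\,(\Delta_{r-1}+\Delta_{r-2})\le192\,\bar\kappa^2q^r\Delta_0.
\end{align*}
The separable part of $F^r$ is $(\mu+T/n)$-strongly convex, and $f$ is unchanged. Theorem~\ref{thm:main} therefore applies to $F^r$, with a rate of at least $\rho':=c(1-\theta)\tau/(2n\ell^5)$.

Let $K_1$ be the first multiple of $N$ that is at least $\ln(864\,n\bar\kappa^2K_2)/\rho'$. By Markov's inequality, \eqref{eq:inner} then fails in step $r$ with conditional probability at most $1/(nK_2)$. A union bound over $r$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $m=n/2$. Choose $\mC_0\in\R^{k\times m}$ with unit columns, any $k$ of which are linearly independent. Let $\sigma\in(0,1]$ be the least singular value among its $k\times k$ submatrices. Put
\[
\mC:=[\,\mC_0\;\;{-\mC_0}\,],\qquad M:=8K/\sigma,\qquad\mA:=\mI+M^2\mC^\top\mC.
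\]
Each set $I_0\subseteq[m]$ of size $k+1$ is the support of a unit null vector of $\mC_0$. Move each negative entry of this vector from position $i$ to position $m+i$ and change its sign. This gives a unit vector $v\ge0$ with $\mC v=0$, whose support $I$ reduces to $I_0$ modulo $m$.

A block of size at most $\tau$ contains $I$ for at most a fraction $\binom\tau{k+1}/\binom m{k+1}\le(\tau/m)^{k+1}$ of the sets $I_0$. Given $\mathcal D$, we can therefore fix $I_0$ so that a random block contains $I$ with probability at most $(\tau/m)^{k+1}=1/(2K)$. With probability at least $1/2$, none of the first $\lfloor K\rfloor$ blocks contains $I$. Assume that this happens.

Set $b_i=v_i$ for $i\in I$ and $b_i=-M$ for $i\notin I$. For $x\ge0$,
\[
F(x)=\tfrac12\|x-v\|^2+\tfrac{M^2}2\|\mC x\|^2+M\|x_{I^c}\|_1-\tfrac12.
\]
Thus $x_*=v$ and $F(0)-F_*=1/2$. Every feasible point with $F(x)\le F(0)$ has $\|\mC x\|\le1/M$ and $\|x_{I^c}\|_1\le1/(2M)$.

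The vector $h$ added in an iteration is the difference of two such points, because the sublevel set is convex. Hence $\|h_{I^c}\|_1\le1/M$ and $\|\mC h_I\|\le3/M$. The block misses an element of $I$, so $h_I$ has at most $k$ nonzero entries. It follows that $\|h_I\|\le3/(\sigma M)$ and $\|h\|\le4/(\sigma M)$.

By induction, $\|x^j\|\le4j/(\sigma M)\le1/2$ for all $j\le K$. Therefore $F(x^j)-F_*\ge\frac12\|x^j-v\|^2\ge1/8$, which is a quarter of $F(0)-F_*$. \qed

\end{document}
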